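\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\TT}{\mathbb T}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\gap}{\mathsf v}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{\lvert #1\rvert_{\TT}}
\allowdisplaybreaks

\title{\textsf{On the Peaceman--Rachford algorithm:\\
uniform monotonicity and the curse of dimensionality}}
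\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If one of two maximally monotone operators is uniformly monotone and a normal
solution exists, then the Douglas--Rachford and Peaceman--Rachford shadow
sequences both converge, even for inconsistent problems. We ask whether they
converge at comparable speeds, and show that they do not. Under strong
monotonicity, the Douglas--Rachford shadows stay within $\eps$ of the solution
after $O(\eps^{-4})$ iterations in any Hilbert space. For the
Peaceman--Rachford algorithm in $\RR^d$, we prove that the corresponding
worst-case number is $(1/\eps)^{d/4+O(\log d)}$, up to a factor $e^{O(d)}$,
whatever the size of the gap between the domains. The worst-case last-iterate
exponent is therefore $(4+o(1))/d$ as $d\to\infty$. The upper bound rests on a
second-order recurrence theorem for nonlinear nonexpansive mappings. We also
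give one explicit polyhedral problem on which the order is exactly $n^{-4/d}$.
The dependence on the dimension disappears when the second operator is a
subdifferential.
\end{abstract}

\section{Introduction}

In what follows,
\begin{equation}
\boxed{\text{$X$ is a real Hilbert space and $A,B\colon X\rightrightarrows X$ are maximally monotone.}}
\end{equation}
We write $J_A=(\Id+A)^{-1}$ for the resolvent of $A$ and $R_A=2J_A-\Id$ for its
reflected resolvent. The operator $A$ is \emph{uniformly monotone} with modulus
$\phi\colon\RR_+\to[0,+\infty]$ if $\phi$ is increasing, vanishes only at $0$,
and $\scal{a-b}{a^*-b^*}\ge\phi(\norm{a-b})$ for $a^*\in Aa$ and $b^*\in Ab$.
It is \emph{$\mu$-strongly monotone} if $\phi(t)=\mu t^2$ is a modulus.

A classical approach to the inclusion
\begin{equation}\tag{P}\label{P}
0\in Ax+Bx,
\end{equation}
due to Lions and Mercier \cite{LM}, is to iterate
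\begin{equation}
T_\lambda=(1-\lambda)\Id+\lambda R_BR_A
\end{equation}
and to monitor the \emph{shadows} $J_AT_\lambda^nx$. For $0<\lambda<1$ this is
the (relaxed) Douglas--Rachford algorithm, and for $\lambda=1$ it is the
Peaceman--Rachford algorithm. Problem \eqref{P} may have no solution. Following
\cite{BHM}, one then works with the \emph{minimal displacement vector}, or
\emph{gap vector}, and the set of \emph{normal solutions},
\begin{equation}
\boxed{\gap=P_{\overline{\operatorname{ran}}(\Id-T_{1/2})}(0),\qquad
Z=\{x\in X\mid \gap\in Ax+B(x-\gap)\}.}
\end{equation}
If \eqref{P} is solvable, then $\gap=0$ and $Z$ is its solution set. For the
behaviour of the Douglas--Rachford shadows on inconsistent optimization
problems, see \cite{BM}.

Burachik, Caldwell, Kaya, Moursi and Saurette
\cite[Theorems~4.2 and~4.3]{BCKMS} went beyond subdifferentials. They showed
that if $Z\ne\varnothing$ and $A$ is uniformly monotone with a supercoercive
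modulus, then $Z=\{\overline x\}$ and $J_AT_\lambda^nx\to\overline x$ for every
$\lambda\in\left]0,1\right]$. (On the role of supercoercivity, see \cite{LMV}.)
Their proof treats the two algorithms alike, and in their experiments
$\lambda=1$ usually takes the fewest iterations. The proof bounds
\emph{how many} shadows can be $\eps$-far from $\overline x$. It does not say
\emph{how late} such a shadow can occur.

The rates in the literature leave this open for $\lambda=1$, even when
$\gap=0$. For subdifferentials with one strongly convex function, Davis and Yin
\cite[Theorem~2.1]{DY} obtain the order $n^{-1/2}$ for the best shadow and for
the averaged shadow. Their order $n^{-1/4}$ for the last shadow requires
$\lambda<1$. The linear rates of \cite{BR,Gis} need additional regularity, such
as Lipschitz continuity. The pointwise bounds of \cite{MS} cover $\lambda=1$
when both operators are strongly monotone, the results of \cite{CSYZZ} are
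ergodic, and the last-iterate bounds of \cite{LH} concern the
Douglas--Rachford algorithm with a smooth term. We know of no earlier
last-iterate rate for the Peaceman--Rachford algorithm under the hypotheses of
\cite{BCKMS}.

\emph{Our aim is to determine how long one must wait, in the worst case, until
the Peaceman--Rachford shadows remain near the normal solution. The answer is
governed by one quarter of the dimension and is insensitive to inconsistency.}

To be precise, set $F=\{y\in X\mid y=\gap+T_{1/2}y\}$. Let $N(d,\eps,\tau)$ be
the least $N$ such that
\[
(\forall n\ge N)\quad\norm{J_AT_1^nx-\overline x}\le\eps
\]
whenever $X=\RR^d$, $A$ is $1$-strongly monotone, $Z=\{\overline x\}$,
$\norm{\gap}=\tau$, and $x$ is within distance $1$ of $F$. We prove the
following.

\begin{itemize}
\item[(C1)] There is an absolute constant $C$ such that, for $d\ge3$,
$0<\eps\le1/7$ and $\tau\ge0$,
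\begin{equation}\label{eq:main}
\Big(\frac1{7\eps}\Big)^{\frac d4-\frac12}\le N(d,\eps,\tau)
\le\Big(\frac C\eps\Big)^{\frac d4+11\log_2d+25}
\end{equation}
(Theorem~\ref{thm:main}). The upper bound has a version for every modulus
$\phi$ (Theorem~\ref{thm:upper}).
\item[(C2)] Counting $\eps$-balls suggests the exponent $d$. We gain two factors
of $2$. First, a nonlinear orbit is described on all time scales by the same
$d/2$ frequencies (Proposition~\ref{prop:freq}). Second, suitable returns to
within $\delta$ have second differences of order almost $\delta^2$
(Proposition~\ref{prop:rec}).
\item[(C3)] The slow rate occurs asymptotically on a fixed problem. For each
even $d\ge4$ we give a polyhedral subdifferential $A$ and a skew matrix $B$
for which the order is exactly $n^{-4/d}$, for almost every starting point in
an open set (Theorem~\ref{thm:fixed}).
\item[(C4)] If $A$ is strongly monotone and either $\lambda<1$ or $B$ is a
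subdifferential, then the error is $O(n^{-1/4})$, independently of the
dimension and of $\gap$ (Proposition~\ref{prop:DR} and Theorem~\ref{thm:sub}).
\end{itemize}

The qualitative idea behind (C2) is classical: a nonexpansive mapping acts
isometrically on its limit sets \cite{DS,Ed}. Here the orbit has to be
controlled at a prescribed time, near which it need not be close to isometric.
Rotations serve as worst cases for splitting methods in \cite{Gis}. Random
frequencies and a volume estimate, which we use for the lower bound in
\eqref{eq:main}, are used for recurrence times of unitary evolutions in
\cite{KO}.

\subsection*{Organization and notation}
Section~\ref{sec:aux} develops estimates that do not involve the size of
$\gap$. Section~\ref{sec:freq} extracts the frequencies of an orbit, and
Section~\ref{sec:upper} proves the upper bound. The examples are in
Section~\ref{sec:lower}. Subdifferentials are treated in Section~\ref{sec:opt},
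and Section~\ref{sec:conc} states what remains open.

For convex analysis we follow \cite{BC}. We write $\TT=\RR/2\pi\mathbb Z$, and
$\tn\theta$ is the distance from $\theta$ to $2\pi\mathbb Z$. The letter $C$
denotes an absolute constant that may change from line to line.

\section{Auxiliary results}\label{sec:aux}

From now on,
\begin{equation}
\boxed{\text{$A$ is uniformly monotone with modulus $\phi$, and $Z\ne\varnothing$.}}
\end{equation}
Since $A+B(\cdot-\gap)$ is strictly monotone, $Z$ is a singleton
$\{\overline x\}$.

\begin{fact}\label{fact:source}
Let $\lambda\in\left]0,1\right]$ and set $\gap_\lambda=2\lambda\gap$.
\begin{enumerate}
\item The set $\overline{\operatorname{ran}}(\Id-T_\lambda)$ is convex, and
$\gap_\lambda$ is its element of least norm.
\item $J_A(F)=\{\overline x\}$, and $T_\lambda^ny=y-n\gap_\lambda\in F$ for
$y\in F$ and $n\in\NN$.
\item For all $x,y\in X$,
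\begin{align*}
\norm{x-y}^2-\norm{T_\lambda x-T_\lambda y}^2
={}&\tfrac{1-\lambda}{\lambda}\norm{(\Id-T_\lambda)x-(\Id-T_\lambda)y}^2\\
&+4\lambda\scal{J_Ax-J_Ay}{J_{A^{-1}}x-J_{A^{-1}}y}\\
&+4\lambda\scal{J_BR_Ax-J_BR_Ay}{J_{B^{-1}}R_Ax-J_{B^{-1}}R_Ay},
\end{align*}
and the three terms on the right are nonnegative.
\end{enumerate}
\end{fact}
\begin{proof}
See \cite[Lemmas~2.4, 3.2, 3.3, 3.6 and Proposition~3.4]{BCKMS}.
\end{proof}

Fix $\lambda\in\left]0,1\right]$, $y\in F$ and $x\in X$ with $\norm{x-y}\le1$.
For $t,k\in\NN$, set
\begin{equation}\label{eq:notation}
\boxed{\begin{gathered}
x_t=T_\lambda^tx,\qquad w_t=x_t-y+t\gap_\lambda,\qquad
\alpha_t=J_Ax_t-\overline x,\\
D_t=\norm{w_t}^2-\norm{w_{t+1}}^2,\qquad\gamma_t(k)=\norm{w_{t+k}-w_t}^2.
\end{gathered}}
\end{equation}
If $\gap=0$, then $\gamma_t(k)$ decreases in $t$. The next lemma shows that the
drift perturbs this property by an amount that is independent of $\gap$.

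\begin{lemma}\label{lem:basic}
The following hold:
\begin{enumerate}
\item $\norm{\alpha_t}\le\norm{w_t}\le1$, $\sum_tD_t\le1$, and
$D_t\ge4\lambda\phi(\norm{\alpha_t})+\frac{1-\lambda}\lambda\gamma_t(1)$.
\item $t\,|\scal{\alpha_t}{\gap_\lambda}|\le\norm{\alpha_t}$.
\item If $1\le s\le t$, then $\gamma_t(k)\le\gamma_s(k)+k/s$.
\item On $\{t\in\NN\mid t\ge k\}$, the total variation of
$t\mapsto\gamma_t(k)$ is at most $6$, and that of
$t\mapsto\scal{w_t}{w_{t+k}}$ is at most $4$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): We have $w_t=x_t-T_\lambda^ty$ and $J_AT_\lambda^ty=\overline x$. Apply
Fact~\ref{fact:source}(iii) to the pair $(x_t,T_\lambda^ty)$, and recall that
$J_A$ is nonexpansive.

(ii): Monotonicity of $J_A$ at the pairs $(x_t,y)$ and $(x_t,T_\lambda^{2t}y)$
gives $\scal{\alpha_t}{w_t\mp t\gap_\lambda}\ge0$.

(iii): Set $e_t=\scal{w_t-w_{t+1}}{\gap_\lambda}$. Since
$w_t-w_{t+1}=(\Id-T_\lambda)x_t-\gap_\lambda$, Fact~\ref{fact:source}(i) gives
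$e_t\ge0$. Nonexpansiveness of $T_\lambda$ at $(x_t,y)$ reads
$\norm{w_{t+1}-t\gap_\lambda}\le\norm{w_t-t\gap_\lambda}$, that is,
$2te_t\le D_t$. Moreover, $x_{t+k}-x_t=w_{t+k}-w_t-k\gap_\lambda$. Hence
nonexpansiveness at $(x_{t+k},x_t)$ yields, for $t\ge1$,
\begin{equation}\label{eq:step}
\gamma_{t+1}(k)-\gamma_t(k)\le2k(e_t-e_{t+k})\le\tfrac ktD_t.
\end{equation}
Now sum and use (i).

(iv): Let $k\ge1$, the case $k=0$ being clear. By \eqref{eq:step}, the positive
increments of $\gamma_t(k)$ for $t\ge k$ sum to at most $1$. As
$0\le\gamma_t(k)\le4$, the negative increments sum to at most $5$ in absolute
value. Finally,
$2\scal{w_t}{w_{t+k}}=\norm{w_t}^2+\norm{w_{t+k}}^2-\gamma_t(k)$.
\end{proof}

For comparison, we record that the last-iterate order of
\cite[Theorem~2.1]{DY} persists for inconsistent inclusions.

\begin{proposition}[\bf Douglas--Rachford rate]\label{prop:DR}
Suppose that $\lambda<1$ and that $A$ is $\mu$-strongly monotone. Then, for
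$n\ge1$,
\[
\norm{J_AT_\lambda^nx-\overline x}^4\le\frac1{2\lambda^2(1-\lambda)\mu^2n}.
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:basic}(i), some integer $s\in[n/2,n]$ has
$\gamma_s(1)\le2\lambda/((1-\lambda)n)$. Thus
$\gamma_n(1)\le2/((1-\lambda)n)$ by Lemma~\ref{lem:basic}(iii). It remains to
note that $4\lambda\mu\norm{\alpha_n}^2\le D_n\le2\sqrt{\gamma_n(1)}$.
\end{proof}

\section{The frequencies of the governing sequence}\label{sec:freq}

In this section and the next,
\begin{equation}
\boxed{X=\RR^d,\quad\lambda=1,\quad\text{and an integer $n\ge1$ is fixed.}}
\end{equation}
A \emph{window} is a nonempty set $I$ of consecutive integers contained in
$[2n/3,4n/3]$. For $\omega\in\TT$ and a Borel set $E\subseteq\TT$, define
\[
\widehat w_I(\omega)=\frac1{\sqrt{|I|}}\sum_{t\in I}e^{-it\omega}w_t\in\CC^d,
\qquad
\Sigma_I(E)=\int_E\widehat w_I(\omega)\widehat w_I(\omega)^*\,\frac{d\omega}{2\pi},
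\qquad\nu_I=\tr\Sigma_I.
\]
The matrices $\Sigma_I(E)$ are positive semidefinite. The measure $\nu_I$ has
mass at most $1$, and it is even because the $w_t$ are real. For windows $I$
and $I'$, let $\kappa_{I,I'}$ be the measure on $\TT^2$ with density
$|\widehat w_I(\omega)^*\widehat w_{I'}(\omega')|^2/(2\pi)^2$. Then
\begin{equation}\label{eq:kappa}
\kappa_{I,I'}(E\times E')=\tr\big(\Sigma_I(E)\Sigma_{I'}(E')\big)
\quad\text{and}\quad\kappa_{I,I'}\le\nu_I\otimes\nu_{I'}.
\end{equation}

Eigenvectors of an orthogonal matrix for distinct eigenvalues are orthogonal.
Item (ii) below is a nonlinear substitute for this fact.

\begin{lemma}\label{lem:orth}
Let $I$ and $I'$ be windows and set $\ell=\min\{|I|,|I'|\}$.
\begin{enumerate}
\item For $k\in\NN$, we have
$\big|\int|1-e^{ik\omega}|^2d\nu_I-\frac1{|I|}\sum_{t\in I}\gamma_t(k)\big|\le4k/|I|$.
\item For $\rho>0$, we have
$\kappa_{I,I'}\{\tn{\omega-\omega'}\ge\rho\}\le63/(\rho\ell)$.
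\end{enumerate}
\end{lemma}
\begin{proof}
(i): Let $\widetilde w_t=w_t$ on $I$ and $\widetilde w_t=0$ elsewhere. By
Parseval's identity, the integral equals
$|I|^{-1}\sum_{t\in\mathbb Z}\norm{\widetilde w_{t+k}-\widetilde w_t}^2$. At
most $k$ indices have $t\in I$ and $t+k\notin I$, and each causes an error of
at most $3$ in the sum. At most $k$ indices have $t\notin I$ and $t+k\in I$,
and each causes an error of at most $1$.

(ii): For $k\in\NN$ we have
$\int e^{ik\omega}d\Sigma_I=|I|^{-1}\sum_{t,t+k\in I}w_{t+k}w_t^{\mathsf T}$.
Consequently,
\[
\int e^{ik(\omega-\omega')}d\kappa_{I,I'}
=\frac1{|I||I'|}\sum_{t,\,t+k\in I}\ \sum_{s,\,s+k\in I'}
\scal{w_t}{w_s}\scal{w_{t+k}}{w_{s+k}}.
\]
Compare this with the same expression for $k=0$. At most $k(|I|+|I'|)$ pairs
$(t,s)\in I\times I'$ are missing. The remaining pairs lie on fewer than
$|I|+|I'|$ diagonals on which $t-s$ is constant, and they satisfy
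$|t-s|\le\min\{t,s\}$. By Lemma~\ref{lem:basic}(iv), the numbers
$|\scal{w_t}{w_s}-\scal{w_{t+k}}{w_{s+k}}|$ sum to at most $4k$ along each
diagonal. Therefore
\begin{equation}\label{eq:cos}
\int\big(1-\cos k(\omega-\omega')\big)\,d\kappa_{I,I'}
\le\frac{5k(|I|+|I'|)}{|I||I'|}\le\frac{10k}\ell.
\end{equation}
Average \eqref{eq:cos} over $0\le k<K$, where $K=\lceil2\pi/\rho\rceil$. The
mean of $k$ is at most $\pi/\rho$. If $\tn\theta\ge\rho$, then the mean of
$\cos k\theta$ is at most $\pi/(K\rho)\le1/2$. The claim follows because
$20\pi<63$.
\end{proof}

The essential feature of the next result is that one set of frequencies serves
all windows, whatever their lengths.

\begin{proposition}\label{prop:freq}
Let $\eta\in\left]0,1\right]$. There is a set $\Omega\subseteq\TT$ with at most
$d/2$ elements such that, for every window $I$,
\[
\nu_I\Big\{\omega\ \Big|\ \operatorname{dist}\big(\omega,\{0,\pi\}\cup\Omega\cup(-\Omega)\big)
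>\frac{768\,d^6}{\eta^2|I|}\Big\}\le\eta.
\]
\end{proposition}
\begin{proof}
Set $\Lambda=256d^6/\eta^2$ and $\rho_I=\Lambda/|I|$, and let
$U(\omega,I)=\{\omega'\mid\tn{\omega-\omega'}\le\rho_I\}$. Call the pair
$(\omega,I)$ \emph{heavy} if $\nu_I(U(\omega,I))\ge\eta/(2d)$. In that case
$(-\omega,I)$ is heavy as well.

\textsc{Step 1:} \emph{The set $E$ of those $\omega$ for which $(\omega,I)$ is
not heavy satisfies $\nu_I(E)\le\eta$.}
Split $E\times E$ according to whether $\tn{\omega-\omega'}\le\rho_I$. By
\eqref{eq:kappa} and Lemma~\ref{lem:orth}(ii),
\[
\frac{\nu_I(E)^2}d\le\tr\big(\Sigma_I(E)^2\big)
\le\frac\eta{2d}\nu_I(E)+\frac{63}\Lambda
\le\frac\eta{2d}\nu_I(E)+\frac{\eta^2}{2d}.
\]
This forces $\nu_I(E)\le\eta$.

\textsc{Step 2:} \emph{A family of heavy pairs $(\omega_j,I_j)$ such that
$\tn{\omega_j-\omega_l}>3\max\{\rho_{I_j},\rho_{I_l}\}$ for $j\ne l$ has at
most $d$ members.}
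The matrix $\Sigma_j=\Sigma_{I_j}(U(\omega_j,I_j))$ has trace at least
$\eta/(2d)$. Hence $\Sigma_j\succeq\frac\eta{2d^2}u_ju_j^*$ for some unit
vector $u_j\in\CC^d$. For $j\ne l$, the two arcs are at distance at least
$\Lambda/\min\{|I_j|,|I_l|\}$ from each other. Thus
\[
\frac{\eta^2}{4d^4}|u_j^*u_l|^2\le\tr(\Sigma_j\Sigma_l)\le\frac{63}\Lambda,
\]
and so $|u_j^*u_l|<1/d$. The Gram matrix of $d+1$ such vectors would be
strictly diagonally dominant, hence invertible. This is impossible in $\CC^d$.

\textsc{Step 3:} Start from $\Omega=\varnothing$. As long as there is a heavy
pair $(\omega,I)$ with $\omega$ at distance greater than $3\rho_I$ from
$\{0,\pi\}\cup\Omega\cup(-\Omega)$, choose one with $|I|$ maximal and add
$\omega$ to $\Omega$. The chosen radii $\rho_{I_j}$ are nondecreasing, and
$\tn{2\omega_j}=2\operatorname{dist}(\omega_j,\{0,\pi\})$. Hence Step~2 applies
to the family of all pairs $(\pm\omega_j,I_j)$, and the process stops with
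$2|\Omega|\le d$. At that point, the set in the statement is contained in the
set $E$ of Step~1.
\end{proof}

\section{Second-order recurrence and the rate of convergence}\label{sec:upper}

Let $\delta\in\left]0,1\right]$, and take $\Omega$ from
Proposition~\ref{prop:freq} with $\eta=\delta^4$. Set
\begin{equation}
\boxed{\begin{gathered}
M=\lceil2^{11}d^6\delta^{-9}\rceil,\qquad q=\lceil\delta^{-2}\rceil,\\
\mathcal K=\{k\ge2\mid k\text{ is even and }\tn{k\omega}\le\delta
\text{ for all }\omega\in\Omega\}.
\end{gathered}}
\end{equation}
Thus $\mathcal K$ is a Bohr set. For an integer $L$ with $1\le L\le n/3$, we
measure how far the orbit is from being isometric near time $n$ by
\[
\sigma(L)=\max\big\{|\gamma_s(j)-\gamma_t(j)|\ \big|\
|s-n|\le L,\ |t-n|\le L,\ 0\le j\le L\big\}\le4.
\]
The first lemma bounds second differences in terms of $\sigma$. The second uses
this bound to improve $\sigma$ on a shorter scale.

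\begin{lemma}\label{lem:second}
Let $1\le L\le n/3$, let $k\in\mathcal K$ with $k\le L/M$, and let
$|t-n|\le L/4$. Then:
\begin{enumerate}
\item $\norm{w_{t\pm k}-w_t}\le C\delta$.
\item $\norm{w_{t+k}-2w_t+w_{t-k}}\le C\delta\big(\delta+\sqrt{\sigma(L)}\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu^-$ and $\nu^+$ be the measures of the windows
$I^-=\NN\cap[n-L,n-L/2]$ and $I^+=\NN\cap[n+L/2,n+L]$. Each window has at least
$L/2$ elements. Set $G^\pm(j)=\int|1-e^{ij\omega}|^2d\nu^\pm$. The choice of
$M$ ensures that $768d^6\delta^{-8}k/|I^\pm|\le\delta$. Since
$k\in\mathcal K$, Proposition~\ref{prop:freq} gives
\begin{equation}\label{eq:conc}
\nu^\pm\{\omega\mid\tn{k\omega}>2\delta\}\le\delta^4.
\end{equation}
Both $t-k$ and $t$ lie in $[n-L/2,n+L/2]$, and $k/L\le\delta^4$. Average
Lemma~\ref{lem:basic}(iii) over $I^-$ and over $I^+$, and apply
Lemma~\ref{lem:orth}(i). This yields
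\begin{equation}\label{eq:sandwich}
\max\{\gamma_{t-k}(k),\gamma_t(k)\}\le G^-(k)+C\delta^4,\qquad
\gamma_{t-k}(2k)\ge G^+(2k)-C\delta^4.
\end{equation}

(i): By \eqref{eq:conc}, $G^-(k)\le8\delta^2$. Now use \eqref{eq:sandwich}.

(ii): For $|z|=1$ we have $4|1-z|^2-|1-z^2|^2=|1-z|^4$. The parallelogram law,
\eqref{eq:sandwich} and \eqref{eq:conc} therefore give
\begin{align}
\norm{w_{t+k}-2w_t+w_{t-k}}^2
&=2\gamma_{t-k}(k)+2\gamma_t(k)-\gamma_{t-k}(2k)\notag\\
&\le4\big(G^-(k)-G^+(k)\big)+\int|1-e^{ik\omega}|^4d\nu^++C\delta^4\notag\\
&\le4\big(G^-(k)-G^+(k)\big)+C\delta^4.\label{eq:par}
\end{align}
We estimate the remaining difference by the multiplier argument behind
Bernstein's inequality. First,
\begin{equation}\label{eq:G}
(\forall j\in\mathbb Z)\quad|G^-(j)-G^+(j)|\le\sigma(L)+16|j|/L.
\end{equation}
For $|j|\le L$ this follows from Lemma~\ref{lem:orth}(i), and for $|j|>L$ from
$0\le G^\pm\le4$.

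Fix once and for all a smooth even function $\chi\colon\RR\to[0,1]$ that equals
$1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Let $\psi$ be the
$2\pi$-periodic function with
$\psi(\theta)=\chi(\theta/\delta)|1-e^{i\theta}|^2$ on $[-\pi,\pi]$. Then
$\norm\psi_{L^1}\le C\delta^3$ and $\norm{\psi'''}_{L^1}\le C$. Its Fourier
coefficients thus satisfy $|c_j|\le C\min\{\delta^3,|j|^{-3}\}$, whence
\[
\sum_j|c_j|\le C\delta^2\quad\text{and}\quad\sum_j|j||c_j|\le C\delta.
\]
Since $\psi$ is even and $\psi(0)=0$, we have
$\psi(\theta)=-\frac12\sum_jc_j|1-e^{ij\theta}|^2$. By \eqref{eq:conc} and
\eqref{eq:G},
\begin{align*}
G^-(k)-G^+(k)&\le4\delta^4+\int\psi(k\omega)\,d(\nu^--\nu^+)\\
&\le4\delta^4+\tfrac12\sum_j|c_j|\big(\sigma(L)+16|j|k/L\big)
\le C\big(\delta^4+\delta^2\sigma(L)\big).
\end{align*}
Insert this into \eqref{eq:par}.
\end{proof}

\begin{lemma}\label{lem:improve}
Let $L\le n/3$ and $L'$ be positive integers. Set $k_0=0$, and suppose that
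$k_1,\dots,k_q\in\mathcal K$ satisfy $k_q\le L/M$ and $k_l-k_{l-1}\ge2L'$ for
$1\le l\le q$. Then
\[
\sigma(L')\le C\delta\big(\delta+\sqrt{\sigma(L)}\big).
\]
\end{lemma}
\begin{proof}
Write $h=\delta(\delta+\sqrt{\sigma(L)})$. Fix $0\le j\le L'$ and set
$z_t=w_{t+j}-w_t$, so that $\gamma_t(j)=\norm{z_t}^2\le4$. Let $|t-n|\le L'$
and $k\in\{k_1,\dots,k_q\}$. As $2L'\le L/4$, Lemma~\ref{lem:second} applies at
both $t$ and $t+j$. Hence
\[
\gamma_{t+k}(j)-2\gamma_t(j)+\gamma_{t-k}(j)
=2\scal{z_t}{z_{t+k}-2z_t+z_{t-k}}+\norm{z_{t+k}-z_t}^2+\norm{z_{t-k}-z_t}^2
\]
has absolute value at most $Ch$. If also $|s-n|\le L'$, it follows that
\[
2|\gamma_s(j)-\gamma_t(j)|\le Ch+\frac1q\sum_{l=1}^q\sum_\pm
|\gamma_{s\pm k_l}(j)-\gamma_{t\pm k_l}(j)|.
\]
The $2q$ intervals of radius $L'$ centred at the points $n\pm k_l$ have
disjoint interiors and lie in $\left[j,+\infty\right[$. By
Lemma~\ref{lem:basic}(iv), the last term is at most $6/q\le6h$.
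\end{proof}

We now iterate Lemma~\ref{lem:improve} about $\log_2d$ times. Set
\begin{equation}
\boxed{p(d)=\tfrac d4+11\log_2d+21.}
\end{equation}

\begin{proposition}[\bf second-order recurrence]\label{prop:rec}
There is an absolute constant $C$ with the following property. Let
$\eps\in\left]0,1\right]$, let $K\ge1$ be an integer, and suppose that
$n\ge K(C/\eps)^{p(d)}$. Then at least $K$ integers $k\in[1,n/3]$ satisfy
\[
\norm{x_{n+k}-2x_n+x_{n-k}}\le\eps.
\]
\end{proposition}
\begin{proof}
Set $r=\lceil\log_2d\rceil$. We choose $\delta$ at the end, and assume for now
that
\begin{equation}\label{eq:nlarge}
n\ge6M(K+1)(2Mq+1)^r(8/\delta)^{d/2}.
\end{equation}
Partition $\TT^\Omega$ into at most $(8/\delta)^{d/2}$ cubes of side at most
$\delta$. There are more than $n/(6M)$ even integers $k$ in $[0,n/(3M)]$. Hence
there is a set $S_0$ of exactly $(K+1)(2Mq+1)^r$ of them for which the points
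$(k\omega)_{\omega\in\Omega}$ lie in one cube. Every positive difference of
elements of $S_0$ belongs to $\mathcal K$.

Given $S_i$ with $i<r$, split it into $2Mq+1$ consecutive blocks of equal
cardinality, numbered from $0$. Let $S_{i+1}$ be a block of least diameter.
Then $|S_r|=K+1\ge2$, and the integers $L_i=M\diam S_i$ lie in $[1,n/3]$.

Fix $i<r$. For $0\le l\le q$, let $k_l$ be the least element of block number
$2Ml$ of $S_i$, minus $\min S_i$. Then $k_q\le L_i/M$ and
$k_l-k_{l-1}\ge2M\diam S_{i+1}=2L_{i+1}$. By Lemma~\ref{lem:improve}, the
numbers $s_i=\max\{1,\sigma(L_i)/\delta^2\}$ satisfy
$s_{i+1}\le C_1\sqrt{s_i}$ for an absolute constant $C_1\ge2$. Since
$s_0\le4\delta^{-2}$, induction gives
\[
s_i\le C_1^2\,\delta^{-2^{1-i}}\qquad(0\le i\le r).
\]
Apply Lemma~\ref{lem:second}(ii), with $L=L_r$ and $t=n$, to the $K$ positive
elements $k$ of $S_r-\min S_r$. The drift cancels in a second difference, so
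\[
\norm{x_{n+k}-2x_n+x_{n-k}}=\norm{w_{n+k}-2w_n+w_{n-k}}
\le C_0\delta^{2-2^{-r}}\le C_0\delta^{2-1/d}
\]
for an absolute constant $C_0\ge1$. The right side equals $\eps$ for
$\delta=(\eps/C_0)^{d/(2d-1)}$.

It remains to verify \eqref{eq:nlarge} for this $\delta$. Its right side is at
most
\[
K\,(2^{16}d^6)^{r+1}\,8^{d/2}\,\delta^{-d/2}\,\delta^{-11r-9}.
\]
Here $(2^{16}d^6)^{r+1}8^{d/2}\le C^d$,
$\delta^{-d/2}\le(C_0/\eps)^{(d+1)/4}$ and $\delta^{-1}\le C_0/\eps$. As
$r\le\log_2d+1$, the product is at most $K(C/\eps)^{p(d)}$.
\end{proof}

\begin{remark}
Every nonexpansive self-mapping of $\RR^d$ has the form $R_BR_A$ with
$A=N_{\{0\}}$. Hence Proposition~\ref{prop:rec} applies to every nonexpansive
mapping whose minimal displacement is attained.
\end{remark}

\begin{theorem}[\bf Peaceman--Rachford rate]\label{thm:upper}
There is an absolute constant $C$ with the following property. Suppose that
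$X=\RR^d$, that $A$ is uniformly monotone with modulus $\phi$, and that
$Z=\{\overline x\}$. Let $R>0$, let $y\in F$, let $\norm{x-y}\le R$, and let
$\eps\in\left]0,1\right]$. Then
\[
n\ge\Big(1+\frac{R^2}{4\phi(\eps^2R/10)}\Big)\Big(\frac C\eps\Big)^{p(d)}
\quad\Longrightarrow\quad\norm{J_AT_1^nx-\overline x}\le\eps R.
\]
\end{theorem}
\begin{proof}
Replacing $(A,B,\phi)$ by
$(R^{-1}A(R\,\cdot),R^{-1}B(R\,\cdot),R^{-2}\phi(R\,\cdot))$, we may assume
that $R=1$. Set $K=1+\lfloor1/(4\phi(\eps^2/10))\rfloor$. By
Lemma~\ref{lem:basic}(i), fewer than $K$ indices $t$ have
$\norm{\alpha_t}>\eps^2/10$. Proposition~\ref{prop:rec} therefore provides
$k\in[1,n/3]$ such that
\[
\norm{x_{n+k}-2x_n+x_{n-k}}\le\eps\quad\text{and}\quad
\norm{\alpha_{n\pm k}}\le\eps^2/10.
\]
For $t=n\pm k$ we have $k\le t$ and $x_t-x_n=w_t-w_n\mp k\gap_1$. Thus
$\scal{\alpha_t}{x_t-x_n}\le3\norm{\alpha_t}$ by Lemma~\ref{lem:basic}(i)\&(ii).
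Because $J_A$ is firmly nonexpansive,
\[
\sum_\pm\norm{\alpha_n-\alpha_{n\pm k}}^2
\le\sum_\pm\scal{\alpha_n-\alpha_{n\pm k}}{x_n-x_{n\pm k}}
\le\eps\norm{\alpha_n}+0.6\,\eps^2.
\]
If $\norm{\alpha_n}>\eps$, then the left side is at least
$2(0.9)^2\norm{\alpha_n}^2=1.62\norm{\alpha_n}^2$, while the right side is at
most $1.6\norm{\alpha_n}^2$. Hence $\norm{\alpha_n}\le\eps$.
\end{proof}

\section{Examples with slow shadows}\label{sec:lower}

We identify $\RR^{2m}$ with $\CC^m$, where
$\scal z{z'}=\operatorname{Re}\sum_jz_j\overline{z'_j}$.

\begin{example}\label{ex:main}
Let $X=\CC^m$, let $\beta>0$, and let
$\omega_1,\dots,\omega_m\in\TT\smallsetminus\{0\}$. Set
$u=m^{-1/2}(1,\dots,1)$, $H=\{z\mid\scal zu\le\beta\}$,
$Q=\operatorname{diag}(e^{i\omega_j})$, and
\[
A=\Id+\beta u+N_{\RR_+u},\qquad B=\operatorname{diag}\big(i\cot(\omega_j/2)\big).
\]
Then:
\begin{enumerate}
\item $A$ is a $1$-strongly monotone subdifferential, and $B$ is linear and
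skew.
\item $J_Az=\frac12\max\{\scal zu-\beta,0\}\,u$ and $T_1=QP_H$.
\item $\gap=0$, $0\in F$ and $Z=\{0\}$.
\item Let $\gap'\in\RR^l$. On $\CC^m\times\RR^l$, the operator
$A\times N_{\{0\}}$ is $1$-strongly monotone. The pair
$(A\times N_{\{0\}},B\times N_{\{-\gap'\}})$ has gap vector $(0,\gap')$ and
normal solution $0$. Its set $F$ contains $0$, and its shadows from $(z,0)$ are
$(J_AT_1^nz,0)$.
\end{enumerate}
\end{example}
\begin{proof}
(i): We have
$A=\partial(\frac12\norm\cdot^2+\beta\scal u\cdot+\iota_{\RR_+u})$, and the
entries of $B$ are imaginary.
(ii): The formula for $J_A$ comes from minimizing $s^2+(\beta-\scal zu)s$ over
$s\ge0$. It gives $R_A=-P_H$. Since $B=(\Id+Q)(\Id-Q)^{-1}$, we have $R_B=-Q$.
(iii): Observe that $T_10=0=J_A0$.
(iv): In the second factor, the first resolvent is $0$ and the
Peaceman--Rachford operator is the translation by $-2\gap'$.
\end{proof}

\begin{theorem}[\bf worst-case number of iterations]\label{thm:main}
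The bounds \eqref{eq:main} hold for all $d\ge3$, $\eps\in\left]0,1/7\right]$
and $\tau\ge0$.
\end{theorem}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with $R=1$ and
$\phi(t)=t^2$. The first factor there is at most $26\eps^{-4}$.

For the lower bound, set $m=\lfloor(d-1)/2\rfloor$, $\beta=1-3\eps$ and
$n=\lfloor(7\eps)^{-m/2}\rfloor$. Choose $\omega$ uniformly at random in
$\TT^m$, and let $k\ge1$. Then $k\omega$ is uniform as well, and
\[
\scal{Q^{-k}u}u=\frac1m\sum_j\cos k\omega_j
\le1-\frac2{\pi^2m}\sum_j\tn{k\omega_j}^2.
\]
So $Q^{-k}u\notin H$ implies $\sum_j\tn{k\omega_j}^2<\frac32\pi^2m\eps$. A ball
of radius $\rho$ in $\RR^m$ has volume at most $(2\pi e\rho^2/m)^{m/2}$. The
probability that $Q^{-k}u\notin H$ is therefore at most
$(3\pi e\eps/4)^{m/2}<(7\eps)^{m/2}\le1/n$.

Hence there is $\omega$, with all $\omega_j\ne0$, such that $Q^{-k}u\in H$ for
$1\le k\le n$. Start at the unit vector $x=Q^{-n}u$. Then $T_1^tx=Q^{t-n}u$ for
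$t\le n$, and so $\norm{J_AT_1^nx}=\norm{J_Au}=3\eps/2>\eps$. Finally, use
Example~\ref{ex:main}(iv) with $l=d-2m\ge1$ and $\norm{\gap'}=\tau$. We obtain
$N(d,\eps,\tau)\ge n+1\ge(7\eps)^{-(d-2)/4}$.
\end{proof}

In this proof the problem depends on $\eps$. To obtain one problem that is slow
forever, we replace the random frequencies by badly approximable ones.

\begin{fact}\label{fact:dioph}
Let $\omega_j=2\pi\cdot2^{j/(m+1)}$ for $1\le j\le m$. There are $c_1,c_2>0$,
depending only on $m$, such that:
\begin{enumerate}
\item $\max_j\tn{k\omega_j}\ge c_1k^{-1/m}$ for every integer $k\ge1$.
\item For all $\rho\in\left]0,1\right]$ and $\theta\in\TT^m$, some integer
$k\in[0,c_2\rho^{-m}]$ satisfies $\max_j\tn{k\omega_j-\theta_j}\le\rho$.
\end{enumerate}
\end{fact}
\begin{proof}
The numbers $2^{j/(m+1)}$, $0\le j\le m$, form a basis of a real number field,
so (i) is Perron's theorem. Item (ii) follows from (i) by the transference
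theorem for inhomogeneous approximation. See \cite[Chapter~V]{Cas}.
\end{proof}

\begin{theorem}[\bf exact order on a fixed problem]\label{thm:fixed}
Let $d=2m\ge4$. In Example~\ref{ex:main}, take $\beta=1$ and the frequencies of
Fact~\ref{fact:dioph}. Set $\Phi(z)=m^{-1/2}\sum_j|z_j|$. Then, for almost
every $x$ in the nonempty open set
$U=\{x\mid\Phi(x)>1,\ \norm x^2<1+\frac1{4m}\}$,
\[
0<\limsup_{n\to\infty}\,n^{4/d}\,\norm{J_AT_1^nx-\overline x}<+\infty.
\]
\end{theorem}
\begin{proof}
Let $x\in U$ and $x_t=T_1^tx$. Set $s_t=\max\{\scal{x_t}u-1,0\}=2\norm{J_Ax_t}$
and $E_t=\Phi(x_t)-1$. Then $x_{t+1}=Q(x_t-s_tu)$ and
$\Phi(x_t)\le\norm{x_t}\le\norm x\le2$. Call $t$ \emph{active} if $s_t>0$. The
function $\Phi$ is $Q$-invariant, and
\begin{equation}\label{eq:deficit}
\Phi(z)-\scal zu=m^{-1/2}\sum_j|z_j|(1-\cos\arg z_j)\ge0.
\end{equation}
The positive constants $c_i$ below depend only on $m$.

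\textsc{Step 1:} \emph{Active steps.}
Let $t$ be active and let $z\in[P_Hx_t,x_t]$. Then $\scal zu\ge1$ and
$\norm z\le\norm x$, so $\norm{z-u}^2<1/(4m)$. Hence
\begin{equation}\label{eq:near}
|z_j|\ge\tfrac12m^{-1/2}\quad\text{and}\quad|\arg z_j|\le\pi/6
\qquad(1\le j\le m).
\end{equation}
The derivative of $\Phi$ at $z$ in the direction $u$ is thus
$\frac1m\sum_j\cos\arg z_j\ge\frac12$. Moreover,
$E_{t+1}=\Phi(P_Hx_t)-\scal{P_Hx_t}u\ge0$, with equality only if
$P_Hx_t\in\RR^m$. At inactive times, $E_t$ does not change. Altogether,
\begin{equation}\label{eq:E}
(\forall t\in\NN)\quad s_t\le E_t\le1\quad\text{and}\quad
0\le E_{t+1}\le E_t-s_t/2.
\end{equation}

\textsc{Step 2:} \emph{For almost every $x\in U$, all $E_t$ are positive.}
Suppose that $E_t>0=E_{t+1}$, and let $t_1<\dots<t_l=t$ be the active times up
to $t$. Once these times are given, $P_Hx_t$ is an affine function of $x$. Its
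linear part is
\[
PQ^{t_l-t_{l-1}}\cdots PQ^{t_2-t_1}PQ^{t_1},
\]
where $P$ projects onto $\{u\}^\perp$. For $k=t_i-t_{i-1}$, \eqref{eq:near}
gives $\tn{k\omega_j}\le\pi/3$ for all $j$. Hence $\scal{Q^{-k}u}u>0$, and
$PQ^k$ is injective on $\{u\}^\perp$. The affine function therefore has rank
$2m-1>m$, and the condition $P_Hx_t\in\RR^m$ confines $x$ to a proper affine
subspace. There are countably many choices of $(t_1,\dots,t_l)$. From now on,
$x$ lies outside the resulting null set.

\textsc{Step 3:} \emph{Active times are sparse.}
Let $t<t'$ be consecutive active times, so that $x_{t'}=Q^{t'-t}P_Hx_t$. At
both $P_Hx_t$ and $x_{t'}$, the quantity \eqref{eq:deficit} is at most
$E_{t'}$. By \eqref{eq:near}, the coordinates of both points have arguments at
most $\pi\sqrt{mE_{t'}}$ in absolute value. Fact~\ref{fact:dioph}(i) now gives
\begin{equation}\label{eq:sparse}
t'-t\ge c_3E_{t'}^{-m/2}.
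\end{equation}

\textsc{Step 4:} \emph{Active times recur.}
Let $n\in\NN$. By Fact~\ref{fact:dioph}(ii) with $\rho=\sqrt{E_n/2}$ and by
\eqref{eq:deficit}, there is $k\le c_4E_n^{-m/2}$ such that
$\scal{Q^kx_n}u\ge1+E_n/2$. Since
$\norm{x_{n+k}-Q^kx_n}\le\sum_{n\le t<n+k}s_t$, we deduce that
\begin{equation}\label{eq:recur}
\sum_{t=n}^{n+k}s_t\ge E_n/2,\qquad\text{and hence}\qquad
E_{n+k+1}\le\tfrac34E_n.
\end{equation}

\textsc{Step 5:} \emph{Conclusion.}
By \eqref{eq:sparse}, the interval $[n,n+k]$ contains at most $1+c_4/c_3$
active times. By \eqref{eq:recur}, one of them, say $t$, satisfies
$s_t\ge c_5E_n\ge c_5E_t$. If $n$ exceeds the first active time, then
\eqref{eq:sparse} also gives $E_t\ge(c_3/t)^{2/m}$. As $n$ is arbitrary,
$\limsup_tt^{2/m}s_t>0$.

Repeated use of Step~4 produces $0=n_0<n_1<\cdots$ with
$E_{n_{i+1}}\le\frac34E_{n_i}$ and $n_{i+1}-n_i\le(c_4+1)E_{n_i}^{-m/2}$.
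Summing a geometric series gives $n_{i+1}\le c_6E_{n_i}^{-m/2}$. For $t\ge1$
with $n_i\le t<n_{i+1}$, we conclude from \eqref{eq:E} that
$s_t\le E_{n_i}\le(c_6/t)^{2/m}$.
\end{proof}

\begin{remark}
On this problem, $T_\lambda$ is averaged and piecewise affine for every
$\lambda<1$. Its iterates therefore converge linearly, by the polyhedral error
bound of \cite{Rob} and the results of \cite{BNP}.
Example~\ref{ex:main}(iv) turns the problem into an inconsistent one with the
same shadows.
\end{remark}

\section{Application to optimization problems}\label{sec:opt}

In Example~\ref{ex:main}, the operator $A$ is a subdifferential. We now show
that $B$ could not have been one. In this section,
\begin{equation}
\boxed{\text{$X$ is any real Hilbert space, $\lambda=1$, and $B=\partial g$,}}
\end{equation}
where $g$ is proper, lower semicontinuous and convex. We keep the notation
\eqref{eq:notation} and the normalization $\norm{x-y}\le1$. When
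$A=N_{\{0\}}$ and $\gap=0$, the argument below reduces to the familiar descent
inequality for a gradient step of the largest admissible length.

\begin{theorem}[\bf a dimension-free rate]\label{thm:sub}
Suppose that $A$ is $\mu$-strongly monotone. Then, for $n\ge1$:
\begin{enumerate}
\item $\norm{x_n-x_{n+2}-4\gap}^2\le(60+8/\mu)/n$.
\item $\norm{J_Ax_n-\overline x}^4\le(15+2/\mu)/(\mu^2n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Set $b_t=J_BR_Ax_t$ and
$b_t^*=R_Ax_t-b_t=b_t-x_{t+1}\in\partial g(b_t)$. For the orbit of $y$, the
corresponding points are $\overline b=\overline x-\gap$ and
$\overline b_t^*=\overline b_0^*+2t\gap\in\partial g(\overline b)$. Put
\[
\beta_t=b_t-\overline b=\alpha_t+\tfrac12(w_{t+1}-w_t),\qquad
E_t=g(\overline b)-g(b_t)+\scal{b_t^*}{\beta_t}.
\]
Letting $s\to\infty$ in $\scal{\beta_t}{b_t^*-\overline b_s^*}\ge0$ shows that
$\scal{\beta_t}\gap\le0$. The subgradient inequality and
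Fact~\ref{fact:source}(iii) give
$0\le E_t\le\scal{\beta_t}{b_t^*-\overline b_t^*}\le D_t/4\le1/4$.

Let $t\ge1$. Since $b_{t-1}^*-b_t^*=\beta_{t-1}+\beta_t-2\alpha_t-2\gap$, the
subgradient inequality at $b_{t-1}$ yields
\begin{equation}\label{eq:g}
E_{t-1}-E_t\ge\scal{\beta_t}{b_{t-1}^*-b_t^*}
\ge\scal{\beta_t}{\beta_{t-1}+\beta_t-2\alpha_t}.
\end{equation}
Since $x_t-x_{t-1}=2(\beta_{t-1}-\gap-\alpha_{t-1})$, firm nonexpansiveness of
$J_A$ yields
\begin{equation}\label{eq:A}
0\ge\tfrac12\norm{\alpha_t}^2-\tfrac12\norm{\alpha_{t-1}}^2
-\scal{\alpha_t-\alpha_{t-1}}{\beta_{t-1}-\gap}.
\end{equation}
Define $V_t=E_t+\frac12\norm{\beta_t-\alpha_t}^2+\scal{\alpha_t}\gap$ and
$z_t=\beta_{t-1}+\beta_t-\alpha_t$. The sum of \eqref{eq:g} and \eqref{eq:A}
can be rewritten as
\[
V_{t-1}-V_t\ge\tfrac12\norm{z_t}^2-\tfrac12\norm{\alpha_t}^2.
\]
By Lemma~\ref{lem:basic}(i)\&(ii), we have $-\frac12\le V_t\le\frac54$ for
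$t\ge1$, and $\sum_t\norm{\alpha_t}^2\le1/(4\mu)$. Hence
$\sum_{t\ge2}\norm{z_t}^2\le\frac72+\frac1{4\mu}$. Because
$w_{t+1}-w_{t-1}=2(z_t-\alpha_{t-1})$, it follows that
$\sum_{t\ge1}\gamma_t(2)\le28+4/\mu$. Some integer $s\in[n/2,n]$ thus has
$\gamma_s(2)\le(56+8/\mu)/n$. Now apply Lemma~\ref{lem:basic}(iii), noting that
$\gamma_n(2)=\norm{x_n-x_{n+2}-4\gap}^2$.

(ii): Combine (i) with
$4\mu\norm{\alpha_n}^2\le\norm{w_n}^2-\norm{w_{n+2}}^2\le2\sqrt{\gamma_n(2)}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:sub} covers the test problems of \cite[Section~6]{BCKMS}. It
is observed there that the estimate of $\gap$ by $x_n-x_{n+1}$ is unavailable
for $\lambda=1$. By (i), $(x_n-x_{n+2})/4$ converges to $\gap$ and can take its
place.
\end{remark}

\section{Conclusion and future work}\label{sec:conc}

Under strong monotonicity of $A$, only $O(\eps^{-2})$ Peaceman--Rachford
shadows are $\eps$-far from the normal solution. In $\RR^d$, however, the last
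of them can occur after about $\eps^{-d/4}$ iterations, and the coefficient
$1/4$ is sharp. The phenomenon requires both $\lambda=1$ and an operator $B$
that is not a subdifferential.

We have not determined the exact exponent in a fixed dimension. The term
$11\log_2d$ in \eqref{eq:main} comes from the repeated use of
Lemma~\ref{lem:improve}, and we do not know whether it can be replaced by a
constant.

\end{document}
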